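\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Terminating skewness-kurtosis adjustments of confidence estimators and significance tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skewness-kurtosis adjusted intervals and tests for an expectation are known to have asymptotically exact error probabilities while the Gaussian quantiles involved are $o(n^{3/10})$. All sample distributions are determined for which no further adjustment is ever needed, so that $3/10$ may be replaced with $1/2$. For the adjusted quantile, such a distribution with skewness $g_1$ and kurtosis $g_2$ exists if and only if $3g_2\ge4g_1^2$. It is explicit, infinitely divisible, and unique up to location and scale. Below this parabola the best attainable exponent is less than $1/2$, and for fixed $g_1\ne0$ it equals $1/2-\Delta/18+o(\Delta)$ as $\Delta=4g_1^2-3g_2\downarrow0$. For the adjusted statistic the condition is $g_2\ge2.3169\ldots g_1^2$. A connection with free cumulants gives distributions whose adjustments terminate after any prescribed number of steps. Consequences are drawn for exponential families.
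\end{abstract}

\section{Introduction}

The faster the error probabilities of an asymptotic Gauss procedure tend to zero, the more cumulants have to enter its critical values. Richter \cite{Ri} derived from Linnik's large deviation theorem \cite{Li} that a skewness term suffices for Gaussian quantiles of order $o(n^{1/4})$, and an additional kurtosis term for those of order $o(n^{3/10})$. In general this continues without end, each step giving an exponent closer to $1/2$. The present note asks for which distributions the process stops, and how far the second step can reach when the skewness and kurtosis do not allow it to stop.

The unadjusted quantile is correct for all exponents below $1/2$ only under the normal law, see \cite{Li,IL}. Likewise, by Marcinkiewicz's theorem \cite{Ma}, only the normal law has a terminating sequence of cumulants; for quantitative results of this type see \cite{MS}. The sequence of adjustments turns out to behave like a sequence of free cumulants, for which Marcinkiewicz's theorem fails, as Bercovici and Voiculescu \cite{BV} discovered. One non-normal example is implicit in the literature. The Legendre transform of $\theta^2/(2(1-a\theta))$ has the inverse $\sqrt{2t}+at$, see \cite[Sect.~2.4]{BLM}, and this cumulant generating function belongs to the Tweedie family of power $3/2$, see \cite{Jo}. It will be shown that there is no other non-normal example for the first step.

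Throughout, $X,X_1,X_2,\dots$ are i.i.d.\ with unknown expectation $\mu$ and known variance $\sigma^2>0$, and the law of $Y=(X-\mu)/\sigma$ does not depend on $\mu$. Put $T_n=\sqrt n(\bar X_n-\mu)/\sigma$ and $z_p=\Phi^{-1}(p)$. The cumulants of $Y$ are denoted by $\kappa_j$, so that $g_1=\kappa_3$ and $g_2=\kappa_4$. Cram\'er's condition means that $Ee^{\varepsilon|Y|}<\infty$ for some $\varepsilon>0$. Define formal power series $K,I,r,q$ by
\[
K(\theta)=\sum_{j\ge2}\kappa_j\frac{\theta^j}{j!},\qquad I(K'(\theta))=\theta K'(\theta)-K(\theta),\qquad I=\frac{r^2}2,\qquad q=r^{-1},
\]
where $r'(0)=1$ and $r^{-1}$ is the compositional inverse. Then
\[
q(z)=z+\frac{g_1}6z^2+\frac{3g_2-4g_1^2}{72}z^3+\cdots,\qquad
r(x)=x-\frac{g_1}6x^2-\frac{3g_2-8g_1^2}{72}x^3+\cdots.
\]
Conversely, $K'$ is the inverse of $I'$, and $K$ is recovered from $q$ by
\begin{equation}\label{Kq}
\theta=\frac z{q'(z)},\qquad K(\theta)=\theta q(z)-\frac{z^2}2,\qquad K'(\theta)=q(z).
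\end{equation}
Thus the four series are convergent or divergent together. For $j\ge3$, the coefficient of $x^j$ in $I$ is $-\kappa_j/j!$ plus a polynomial in the lower cumulants.

Let $q_s$ and $r_s$ be the sections of degree $s+1$ of $q$ and $r$. They are defined as soon as $E|X|^{s+2}<\infty$, which is the only standing assumption. The coefficients of either one correspond homeomorphically to $(\kappa_3,\dots,\kappa_{s+2})\in\mathbb R^s$. The adjusted quantile and the adjusted statistic of kind $s$ are
\[
z_p(s)=\sqrt n\,q_s(z_p/\sqrt n),\qquad T_n^{(s)}=\sqrt n\,r_s(T_n/\sqrt n).
\]
For $s=1,2$ these are the objects of \cite{Ri}. They are studied in Sections 2--4, and all proofs are given in Section 5.

\section{Expectation estimation}
\subsection{Termination at the first or second kind}

Following \cite{Ri}, consider the interval and the modified local parameter
\[
ACI^u(s)=\Big[\bar X_n-\frac\sigma{\sqrt n}z_{1-\alpha(n)}(s),\infty\Big),\qquad
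\mu_{1,n}(s)=\mu+\frac\sigma{\sqrt n}\big(z_{1-\alpha(n)}(s)-z_{\beta(n)}(s)\big).
\]
The Osipov-type condition of order $\gamma\in(0,\frac12]$ is taken in the form in which it enters the proofs in \cite{Ri}:
\begin{equation}\label{Os}
\alpha(n)\downarrow0,\quad\beta(n)\downarrow0,\quad\max\{z_{1-\alpha(n)},z_{1-\beta(n)}\}=o(n^\gamma).
\end{equation}
Let us call $ACI^u(s)$ \emph{$\gamma$-valid} for a given law if
\[
P_\mu(\mu\notin ACI^u(s))\sim\alpha(n)\quad\text{and}\quad P_{\mu_{1,n}(s)}(\mu\in ACI^u(s))\sim\beta(n),\quad n\to\infty,
\]
whenever \eqref{Os} holds, and \emph{fully valid} if it is $\gamma$-valid for all $\gamma<\frac12$.

\begin{theorem}
The interval $ACI^u(s)$ is fully valid if and only if Cram\'er's condition holds and $q=q_s$. In this case it is also $\frac12$-valid, and the law of $Y$ is determined by $\kappa_3,\dots,\kappa_{s+2}$.
\end{theorem}

The problem is therefore to decide which polynomials $q$ belong to probability laws. Put
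\[
a=\frac{g_1}3,\qquad b=\frac{3g_2-4g_1^2}{24},\qquad\text{so that}\quad q_2'(z)=1+az+bz^2.
\]
A non-degenerate affine image of a Poisson sum of i.i.d.\ exponential variables will be called Poisson-exponential.

\begin{theorem}
A law with skewness $g_1$ and kurtosis $g_2$ for which $ACI^u(2)$ is fully valid exists if and only if $3g_2\ge4g_1^2$. This law is infinitely divisible, and
\begin{equation}\label{K2}
K(\theta)=\frac{2\theta^2(A+2S)}{3(A+S)^2},\qquad A=1-a\theta,\quad S=\sqrt{A^2-4b\theta^2}.
\end{equation}
The interval $ACI^u(1)$ is fully valid exactly for the normal and the Poisson-exponential laws, which form the boundary case $3g_2=4g_1^2$.
\end{theorem}

\subsection{Termination at a higher kind}

The free cumulants $c_1,c_2,\dots$ of a compactly supported probability law $\Lambda$ are defined by requiring that
\begin{equation}\label{Cau}
z(\theta)=\int\frac\theta{1-t\theta}\,\Lambda(dt)
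\end{equation}
satisfies $z=\theta(1+\sum_{k\ge1}c_kz^k)$ near zero, see \cite[Ch.~2]{MiS}.

\begin{theorem}
For every such $\Lambda$ there is an infinitely divisible law satisfying Cram\'er's condition for which
\[
q(z)=z+\sum_{k\ge1}\frac{c_k}{k+1}z^{k+1}.
\]
This applies to a real sequence $c_1,\dots,c_s,0,0,\dots$, $s\ge2$, whenever
\begin{equation}\label{open}
c_2t^2>1+\sum_{k=3}^s(k-1)|c_k|t^k\quad\text{for some }t>0.
\end{equation}
Hence, for every $s\ge2$, each vector $(\kappa_3,\dots,\kappa_{s+2})$ in a non-empty open set belongs to a law for which $ACI^u(s)$ is fully valid and $ACI^u(s-1)$ is not.
\end{theorem}

\subsection{The largest Osipov order below the parabola}

For any possible pair of skewness and kurtosis, that is for $g_2\ge g_1^2-2$, let $\Gamma(g_1,g_2)$ be the supremum of all $\gamma\le\frac12$ such that $ACI^u(2)$ is $\gamma$-valid for at least one law with these values. By Theorem 2, $\Gamma=\frac12$ if $3g_2\ge4g_1^2$.

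\begin{theorem}
If $\Delta=4g_1^2-3g_2>0$ then the supremum is attained and $\Gamma(g_1,g_2)=\frac12-\frac1m$ for an integer $m\ge5$. For every fixed $g_1\ne0$,
\[
\Gamma(g_1,g_2)=\frac12-\frac\Delta{18}+o(\Delta),\quad\Delta\downarrow0.
\]
\end{theorem}

\begin{remark}
In terms of the moment problem, about $18/\Delta$ of the moments generated by \eqref{K2} can be matched by a probability law, and no more. The constant does not depend on $g_1$. The rate for $g_1=0$ is not determined here.
\end{remark}

\section{Testing}
\subsection{Adjusted quantiles}

The adjusted Gauss test rejects $H_0:\mu\le\mu_0$ exactly if $\mu_0\notin ACI^u(s)$. Its two error probabilities, at $\mu_0$ and at the modified local alternative, are the probabilities in the definition of validity. Theorems 1--4 therefore hold for this test without change.

\subsection{Adjusted statistics}

Let us call $T_n^{(s)}$ $\gamma$-valid if both one-sided tests based on it have asymptotically exact level, that is, if \eqref{Os} implies
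\[
P_\mu(T_n^{(s)}>z_{1-\alpha(n)})\sim\alpha(n)\quad\text{and}\quad P_\mu(T_n^{(s)}\le z_{\beta(n)})\sim\beta(n).
\]
Full validity is defined as before. Let $u_*=0.5246\ldots$ be the only real zero of $196u^3-211u^2+72u-8$, and put $c_*=(8-2u_*)/3=2.3169\ldots$

\begin{theorem}
(i) Theorem 1 holds for $T_n^{(s)}$, with $r=r_s$ in place of $q=q_s$.

(ii) Every polynomial $r(x)=x+O(x^2)$ with only real zeros belongs to an infinitely divisible law satisfying Cram\'er's condition. In particular, for every $g_1$ there is exactly one standardized law for which $T_n^{(1)}$ is fully valid.

(iii) A law with skewness $g_1$ and kurtosis $g_2$ for which $T_n^{(2)}$ is fully valid exists if and only if $g_2\ge c_*g_1^2$. This law is infinitely divisible.
\end{theorem}

\begin{remark}
In the zones of \cite{Ri} it makes no difference whether the quantile or the statistic is adjusted. For $\frac43g_1^2\le g_2<c_*g_1^2$, however, the first can be fully valid and the second cannot. For $s\ge3$, Theorems 3 and 5(ii) give sufficient conditions only.
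\end{remark}

\section{Application to exponential families}

Let $P_\vartheta(dx)=e^{\vartheta x-B(\vartheta)}\nu_0(dx)$ be a non-degenerate natural exponential family, with $\vartheta$ in the interior of the natural parameter space. A test of $H_0:\vartheta\le\vartheta_0$ is adjusted with the cumulants of $P_{\vartheta_0}$. One may ask whether the adjustments can terminate for several hypotheses in the same family.

\begin{proposition}
Let $\vartheta_1\ne\vartheta_2$. If $ACI^u(s_i)$ is fully valid for $P_{\vartheta_i}$, $i=1,2$, with arbitrary $s_1,s_2$, then the family is normal or Poisson-exponential, and $ACI^u(1)$ is fully valid for all its members. If $T_n^{(s_i)}$ is fully valid for $P_{\vartheta_i}$, $i=1,2$, then the family is normal.
\end{proposition}

\section{Proofs}

The following known facts will be used.

(A) If $0<\gamma<\frac12$ and Linnik's condition $E\exp\{|Y|^{4\gamma/(2\gamma+1)}\}<\infty$ holds, then for $t\to\infty$, $t=o(n^\gamma)$,
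\[
P_\mu(\pm T_n>t)\sim P_\mu(\pm T_n\ge t)\sim\frac1{\sqrt{2\pi}\,t}\exp\{-n\tilde I(\pm t/\sqrt n)\},
\]
where $\tilde I$ is any sufficiently long section of $I$. Under Cram\'er's condition this holds for $t=o(\sqrt n)$ with $\tilde I=I$. See \cite{Li,IL} and \cite[Ch.~VIII]{Pe}.

(B) If $K(0)=K'(0)=0$ and $K''(\theta)=Ee^{\theta W}$ near zero for a random variable $W$, then $K$ is the cumulant generating function of a standardized infinitely divisible law. This is Kolmogorov's representation, see \cite[Ch.~5]{Lu}.

(C) A finite endpoint of the interval of convergence of a moment generating function is a singular point of that function, see \cite[Ch.~7]{Lu}.

(D) A convergent real power series $\theta+O(\theta^2)$ which extends to a holomorphic map of the upper half-plane into itself has the form \eqref{Cau}. This is Nevanlinna's description of Cauchy transforms in the variable $1/\theta$, see \cite[Ch.~3]{MiS}.

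The next lemma adapts Linnik's argument for zones of normal attraction. Put $q^*=q_s$ when the interval is considered, and let $q^*$ be the local inverse of $r_s$ when the statistic is considered. Let $K^*,I^*,\kappa_j^*$ correspond to $q^*$ as $K,I,\kappa_j$ do to $q$. The starred series converge near zero.

\begin{lemma}
Let $k\ge s+2$.

(i) If the procedure is $\gamma$-valid for some $\gamma>\frac12-\frac1k$, then $Y$ has all moments and $\kappa_j=\kappa_j^*$ for $j\le k$.

(ii) If Cram\'er's condition holds and $\kappa_j=\kappa_j^*$ for $j\le k$, then the procedure is $(\frac12-\frac1{k+1})$-valid. If equality holds for all $j$, it is $\frac12$-valid.
\end{lemma}

\noindent{\it Proof of Lemma 1.} By the shift structure, $P_{\mu_{1,n}(s)}(\mu\in ACI^u(s))=P_\mu(T_n\le z_{\beta(n)}(s))$. For either procedure, validity thus means that two events $E_n^\pm(x)$ have $P_\mu$-probability $\sim1-\Phi(x)$ when $x\uparrow\infty$, $x=o(n^\gamma)$. For a fixed small $\varepsilon>0$ and large $n$, these events coincide on $\{|T_n|\le\varepsilon\sqrt n\}$ with $\{T_n>t_+\}$ and $\{T_n\le t_-\}$, where $t_\pm=\sqrt n\,q^*(\pm x/\sqrt n)\sim\pm x$. Whenever (A) is available at $x$, it gives $P_\mu(|T_n|>2x)=o(1-\Phi(x))$. Since $nI^*(t_\pm/\sqrt n)=x^2/2$, it then also gives
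\begin{equation}\label{ratio}
\frac{P_\mu(E_n^\pm(x))}{1-\Phi(x)}=(1+o(1))\exp\{-n(\tilde I-I^*)(t_\pm/\sqrt n)\}+o(1).
\end{equation}
This proves (ii).

For (i), take $x=n^{\gamma'}$ with $0<\gamma'<\gamma$, and let $Y_i=(X_i-\mu)/\sigma$. If $3x\sqrt n<|Y_1|\le9x\sqrt n$ and $|Y_2+\dots+Y_n|\le x\sqrt n$, then $2x<|T_n|\le10x$, so one of $E_n^\pm(x)$ occurs. By independence and Chebyshev's inequality,
\[
P(3n^{1/2+\gamma'}<|Y|\le9n^{1/2+\gamma'})\le\exp\{-n^{2\gamma'}/2\}
\]
for large $n$. These intervals cover a half-line. Summing over $n$ shows that Linnik's condition holds for every order below $\gamma'$, hence for every order below $\gamma$. If $j\le k$ were the first index with $\kappa_j\ne\kappa_j^*$, then for $x=n^{1/2-1/j}$ the ratio \eqref{ratio} with the upper sign would tend to $\exp\{(\kappa_j-\kappa_j^*)/j!\}\ne1$. \qed

\medskip\noindent{\it Proof of Theorems 1 and 5(i).} By Lemma 1(i), full validity gives $K=K^*$. Since $e^{K^*}$ converges near zero, Cram\'er's condition holds and the law is determined by $q^*$. The converse is Lemma 1(ii). \qed

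\medskip\noindent{\it Proof of Theorems 2 and 3.} Define $q$ as in Theorem 3 and $K$ by \eqref{Kq}. The function \eqref{Cau} is the inverse of $z/q'(z)$. Hence
\[
K''(\theta)=q'(z(\theta))z'(\theta)=\frac{z(\theta)}\theta\,z'(\theta)=\int\frac{\Lambda(dt)}{1-t\theta}\int\frac{\Lambda(dt)}{(1-t\theta)^2}.
\]
This is the moment generating function of $U_1G_1+U_2G_2$, where the four variables are independent, $U_i$ has the law $\Lambda$, and $G_i$ is standard gamma with shape $i$. Now (B) gives the required law.

The existence of laws with terminating free cumulants near the semicircle law is due to \cite{BV}. Under \eqref{open} it can be seen directly. Put $R(z)=q'(z)/z$. Because $|\sin(k-1)\varphi|\le(k-1)\sin\varphi$, we have $\Im R(te^{i\varphi})>0$ for $0<\varphi<\pi$. So $R$ is real or infinite on the boundary of
\[
\Omega=\{z:|z|<t,\ \Im z>0,\ \Im R(z)<0\},
\]
and it maps $\Omega$ properly to the lower half-plane. Its only pole in $|z|\le t$ is the simple pole at zero, so values of large modulus are taken exactly once. The map is therefore bijective, and (D) applies to $z(\theta)=R^{-1}(1/\theta)$. Taking $c_s\ne0$ and using Theorem 1 completes the proof of Theorem 3.

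For $q=q_2$, \eqref{Kq} gives $z=2\theta/(A+S)$ and then \eqref{K2}. If $b\ge0$, apply Theorem 3 to the semicircle law with mean $a$ and variance $b$ (a point mass if $b=0$), whose free cumulants are $a,b,0,0,\dots$ The case $q=q_1$ is $b=0$, where $K(\theta)=\theta^2/(2A)$. This law is normal if $a=0$. Otherwise
\begin{equation}\label{PE}
K(\theta)=\frac1{2a^2}\Big(\frac1{1-a\theta}-1-a\theta\Big),
\end{equation}
which is the general standardized Poisson-exponential law.

Let $b<0$ and suppose that \eqref{K2} belongs to a law with moment generating function $M$. Since $S^2>0$ and $A+S>0$ on $\mathbb R$, the function $K$ is real analytic on $\mathbb R$. By (C), $M$ is entire, so $K'=M'/M$ is meromorphic in the plane. Formula \eqref{K2} can be rewritten as
\[
K(\theta)=\frac{S^3-A^3+6b\theta^2A}{12b^2\theta^2}.
\]
The derivative of $S^3/\theta^2$ is $S$ times a non-zero rational function, so $S$ would be meromorphic too. This is impossible because $S^2$ has two simple zeros. \qed

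\medskip\noindent{\it Proof of Theorem 4.} In this proof $q=q_2$ and $K$ is given by \eqref{K2}. Write $e^{K(\theta)}=\sum m_j\theta^j/j!$, and let $k_*\ge4$ be the largest $k$ for which $m_0,\dots,m_k$ are moments of a probability law. It is finite, since otherwise Hamburger's theorem would give a law with all these moments, contrary to Theorem 2. Finitely many moments of a law are also those of a finitely supported law, see \cite[Ch.~1]{Sc}. Hence Lemma 1 shows that
\[
\Gamma=\frac12-\frac1{k_*+1}
\]
and that this value is attained. By reflection we may assume $a>0$. Put $\delta=-b=\Delta/24$ and $N=1/\delta$. It remains to prove
\begin{equation}\label{goal}
k_*\sim3N/4,\quad N\to\infty.
\end{equation}
We shall represent the $m_j$ by a signed density, locate its first change of sign, and find the degree from which polynomials detect this change. Fix $\eta\in(0,\frac12)$. Positive constants $c,C$ depend only on $a$ and $\eta$, and $N$ is large.

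\smallskip{\it Step 1: the signed measure.} By \eqref{Kq}, $\theta$ and $K$ are rational in $z$:
\[
\theta=\frac1{a+1/z-\delta z},\qquad K=\theta\Big(\frac z2+\frac{\delta z^3}6\Big).
\]
Their finite poles are the zeros $z_-\in(-1/a,0)$ and $z_+>a/\delta$ of $q'$. The map $z\mapsto\theta$ takes the disc $|z|<\sqrt N$ conformally onto the Riemann sphere minus the arc $\Sigma=\{1/(a+it):|t|\le2\sqrt\delta\}$, with $z_-$ going to $\infty$. Put $x_-=q(z_-)$. The function
\[
H=e^{K-\theta x_-}=\exp\{\theta(q(z)-q(z_-))-z^2/2\}
\]
is regular at $z_-$. As a function of $\theta$ it is thus holomorphic off $\Sigma$, with $H(\infty)=e^{-z_-^2/2}$. For $\theta$ near zero, Cauchy's formula on a clockwise curve close to $\Sigma$ reads
\[
H(\theta)=H(\infty)+\frac1{2\pi i}\oint\frac{H(\tau)}{\tau-\theta}\,d\tau.
\]
Inserting $1/(\tau-\theta)=\int_0^\infty e^{(\theta-\tau)u}du$ gives $e^{K(\theta)}=\int e^{\theta x}\nu(dx)$. Here $\nu$ has the atom $e^{-z_-^2/2}$ at $x_-$ and, on $x>x_-$, the real and exponentially decaying density
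\begin{equation}\label{f}
f(x)=\frac1{2\pi i}\oint e^{K-\theta x}\,\frac{d\theta}{dz}\,dz.
\end{equation}
Any positively oriented $z$-contour enclosing $z_-$ but not $z_+$ may be used. The moments of $\nu$ are the $m_j$. On $|z|=\sqrt N$ we have $|K|\le C\sqrt N$ and $\Re\theta=1/a+O(1/N)$, and the image curve has bounded length. Therefore
\begin{equation}\label{crude}
e^{x/a}|f(x)|\le\exp\{C\sqrt N+C|x|/N\},\quad x\ge x_-.
\end{equation}

\smallskip{\it Step 2: the sign of $f$.} For $x>0$ put $x=a\rho^2/2$, $v=\delta\rho^2$, $z=\rho\zeta$, and
\[
h(\zeta)=\frac1\zeta-v\zeta,\qquad\psi(\zeta)=\zeta+\frac1\zeta-v\zeta+\frac{v\zeta^3}3.
\]
Then $\theta=1/(a+h/\rho)$. As $\rho\to\infty$, uniformly for bounded $v$ and for $\zeta$ in compact subsets of $\mathbb C\setminus\{0\}$,
\begin{equation}\label{exp}
K-\theta x+\frac xa=\frac{\rho\psi}{2(a+h/\rho)}=\frac{\rho\psi}{2a}-\frac{h\psi}{2a^2}+O(\rho^{-1})
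\end{equation}
and $d\theta=(a^2\rho)^{-1}(\zeta^{-2}+v)(1+O(\rho^{-1}))\,d\zeta$. A $\zeta$-contour in such a compact set which winds once around zero is admissible in \eqref{f} for large $\rho$. Moreover $\psi'(\zeta)=(\zeta^2-1)(\zeta^{-2}+v)$, and for $\zeta=te^{i\varphi}$, $\chi=\cos\varphi$,
\begin{equation}\label{Re}
\Re\psi=\chi\Big[\Big(t+\frac1t\Big)(1-vt^2)+\frac43vt^3\chi^2\Big].
\end{equation}

First let $v\le3-\eta$. Use the right half of the unit circle and the left half of the circle of radius $\min\{1,v^{-1/2}\}$, joined along the imaginary axis. By \eqref{Re}, $\Re\psi\le\chi\psi(1)$ on the first part and $\Re\psi\le0$ on the others, where $\psi(1)=2-2v/3\ge2\eta/3$. Also $\psi(e^{i\varphi})=\psi(1)-(1+v)\varphi^2+O(\varphi^3)$. Laplace's method yields, uniformly in $v$,
\[
e^{x/a}f(x)\sim\frac{\sqrt{1+v}}{\sqrt{2\pi}\,(a\rho)^{3/2}}\exp\Big\{\frac{\rho\psi(1)}{2a}-\frac{(1-v)\psi(1)}{2a^2}\Big\},\quad\rho\to\infty.
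\]
So $e^{x/a}f(x)\ge1$ in this range as soon as $x\ge C$. For bounded $x$, use the circle $|z|=2/a$ in \eqref{f}, which shows that $f$ is continuous in $(x,\delta)$ up to $\delta=0$. For $\delta=0$ the representation in Step 1 holds with $\Sigma=\{1/a\}$, and $f$ is the density of the continuous part of the law \eqref{PE}. That density is positive on the closed half-line $x\ge-1/(2a)$, and $x_-\to-1/(2a)$. Altogether,
\begin{equation}\label{pos}
e^{x/a}f(x)\ge c\quad\text{for }x_-\le x\le(3-\eta)aN/2.
\end{equation}

Now let $v$ range over a compact subinterval of $(3,\infty)$. Use the contour $t^{-2}=v(1-2\chi/3)$. It lies in $|\zeta|\le\sqrt{3/v}<1$ and passes through the simple saddle points $\pm i/\sqrt v$. On it, \eqref{Re} becomes
\[
\Re\psi=-\frac23vt^3\chi^2\Big(1+v-\frac{2v\chi}3-2\chi\Big)\le-\frac23vt^3\Big(\frac v3-1\Big)\chi^2.
\]
Since $d(K-\theta x)=(q(z)-x)\,d\theta$, an integration by parts replaces $d\theta$ in \eqref{f} with
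\[
\frac{q'(z)\,dz}{(q(z)-x)^2}=\frac{4\zeta\,(1+O(\rho^{-1}))}{a\rho^2(\zeta^2-1)^2}\,d\zeta.
\]
This amplitude does not vanish at the saddle points, where $\rho\psi/(2a)=\mp i(v-\frac13)\sqrt N/a$. By \eqref{exp} and Laplace's method, the two points give complex conjugate contributions of exact order $\rho^{-5/2}$. Thus, uniformly in $v$,
\begin{equation}\label{osc}
e^{x/a}f(x)=N^{-5/4}\Big\{A_1(v)\cos\Big(\frac{(v-\frac13)\sqrt N}a+A_2(v)\Big)+o(1)\Big\}
\end{equation}
with continuous functions $A_1>0$ and $A_2$ not depending on $N$.

Pass to the variable $y=(x-x_-)/a$, so that $v=2y/N+O(1/N)$. Then $\nu$ consists of a positive atom at zero, of mass at most one, and a density $e^{-y}F(y)$ on $y>0$. Relations \eqref{crude}, \eqref{pos} and \eqref{osc} give the following.
\begin{itemize}
\item[(a)] $|F(y)|\le\exp\{C\sqrt N+Cy/N\}$ for all $y\ge0$.
\item[(b)] $F\ge c$ on $[0,(\frac32-\eta)N]$.
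\item[(c)] $|F|\le1$ on $J=[(\frac32+\eta)N,(\frac32+3\eta)N]$. There is an integer $k$ with $y_0:=4k=(\frac32+2\eta)N+O(\sqrt N)$ such that $F(y)\le-cN^{-5/4}$ for $|y-y_0|\le c\sqrt N$.
\end{itemize}

\smallskip{\it Step 3: the lower bound.} We need a restricted range inequality in the spirit of \cite{MhS}. The Laguerre polynomials $L_i$ are orthonormal for $e^{-y}dy$, and $\sum_iL_i(y)w^i=(1-w)^{-1}e^{-yw/(1-w)}$. Cauchy's estimate on $|w|=e^{-2u}$ gives
\begin{equation}\label{Lag}
L_i(y)^2e^{-y}\le(1-e^{-2u})^{-2}\exp\{4ui-y\tanh u\},\quad u>0,\ y\ge0.
\end{equation}
Let $d=\lfloor(\frac32-2\eta)N/4\rfloor$, and let $p$ be a real polynomial of degree at most $d$ with $\int_0^\infty p^2e^{-y}dy=1$. Fix $u$ so small that $(\tanh u)/u>(\frac32-2\eta)/(\frac32-\eta)$. By \eqref{Lag} and the Cauchy--Schwarz inequality, $p(y)^2e^{-y}\le CNe^{-cy}$ for $y\ge(\frac32-\eta)N$. With (a) and (b) this gives $\int p^2d\nu\ge c-o(1)>0$, uniformly in $p$. So the matrix $(m_{i+j})_{0\le i,j\le d}$ is positive definite, and Gaussian quadrature provides a probability law with the moments $m_0,\dots,m_{2d-1}$. Hence $k_*\ge(\frac34-\eta)N-3$.

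\smallskip{\it Step 4: the upper bound.} We construct a polynomial concentrated on the negative part of $F$ around $y_0$. Choose an odd integer $j\sim\sqrt N(\ln N)^{1/4}$ and an integer $l\sim\sqrt N(\ln N)^{-1/2}$. Let $D$ be the polynomial of degree $j-1$ with $D(\sin\varphi)=\sin(j\varphi)/(j\sin\varphi)$. On $[-1,1]$ it satisfies $|D(w)|\le\min\{1,1/(j|w|)\}$ and $D(w)=1+O(j^2w^2)$. Since $\pm jwD(w)$ is a Chebyshev polynomial, $|D(w)|\le(2w)^j$ for $w\ge1$. Put
\[
p(y)=L_k(y)\,D\Big(\frac{y-y_0}{2y_0}\Big)^l,\qquad\deg p\le k+jl=k+o(N).
\]
It is known that $L_k(y)^2e^{-y}\le1$ for $y\ge0$, and that $L_k(y)^2e^{-y}\ge ck^{-2/3}$ for $|y-4k|\le1$ and large $k$; see \cite[(7.21.3) and Theorem 8.22.8(c)]{Sz}. Split $\int p^2d\nu$ into four parts.

On $|y-y_0|\le c\sqrt N$ the integrand is non-positive by (c). On $|y-y_0|\le1$ we have $D^{2l}\to1$, because $lj^2/N^2\to0$. This part is therefore at most $-cN^{-2/3-5/4}$.

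On the rest of $J$ we have $|D|\le C(\ln N)^{-1/4}\le\frac12$. By (c) this part is $O(N4^{-l})$.

On $[0,3y_0]\setminus J$, which includes the atom, $|D|\le C/j$. By (a) this part is $O(Ne^{C\sqrt N}(C/j)^{2l})$, and $2l\ln(j/C)\sim\sqrt{N\ln N}$.

For $y>3y_0$, use (a) and \eqref{Lag} with $u=1$. The modulus of the integrand is at most
\[
C\exp\{y/3-y\tanh1+2jly/y_0+C\sqrt N+Cy/N\}\le e^{-y/4}.
\]

The last three parts tend to zero faster than any power of $N$. Thus $\int p^2d\nu<0$, and $k_*<2\deg p\le(\frac34+\eta+o(1))N$. As $\eta$ was arbitrary, \eqref{goal} follows. \qed

\medskip\noindent{\it Proof of Theorem 5(ii) and (iii).} For the polynomial $r$ in question put $I=r^2/2$. We have to decide whether $K$, given by $K(0)=0$ and $K'=(I')^{-1}$ near zero, belongs to a law.

If $r$ has only real zeros, so has $I''$ by Rolle's theorem. All critical values of $I'$ are then real, so $K'$ extends holomorphically to the upper half-plane. It takes no real value there because $I'(K'(\theta))=\theta$, and its imaginary part is positive near zero. By (D), $K''(\theta)=\int(1-t\theta)^{-2}\Lambda(dt)$. This is a moment generating function, and (B) proves (ii). This use of Pick functions is familiar from the theory of generalized gamma convolutions \cite{Bo}.

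If $\deg r\ge2$ and $I''$ has no real zero, then no law exists. Indeed, $K$ is then real analytic on $\mathbb R$, so by (C) the moment generating function $M$ would be entire. The identity $I'(M'/M)=\theta$ would force $M'/M$ to be entire and $O(|\theta|^{1/3})$ at infinity, hence constant.

For $g_1=0$ we have $r_2(x)=x-g_2x^3/24$, and these two observations prove (iii). Otherwise assume $g_1>0$ by reflection, and put $\xi=g_1x/6$ and $u=4-3g_2/(2g_1^2)$. The condition $g_2\ge c_*g_1^2$ becomes $u\le u_*$, and
\[
r_2=\frac6{g_1}(\xi-\xi^2+u\xi^3),\qquad I''(x)=Q(\xi):=15u^2\xi^4-20u\xi^3+6(1+2u)\xi^2-6\xi+1.
\]
For $u\le\frac14$, part (ii) applies. For $u>\frac14$ the discriminant of $Q$ is
\[
2160\,u^2(4u-1)(196u^3-211u^2+72u-8).
\]
The cubic factor has discriminant $-39200$, so $u_*$ is its only real zero. For $u>u_*$ the number of real zeros of $Q$ is therefore constant. It is zero, because $Q(\xi/\sqrt u)\to15\xi^4+12\xi^2+1$ as $u\to\infty$. Hence no law exists for $u>u_*$.

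For $\frac14<u<u_*$ the discriminant is negative, so $Q$ has two real and two non-real zeros. In the variable $y=\xi-1/(3u)$ it has no cubic term, and its linear coefficient is $2-4/(9u)>0$. Write
\[
Q=15u^2(y^2+2\lambda y+B_1)(y^2-2\lambda y+B_2),\qquad B_1<\lambda^2<B_2.
\]
Comparing linear coefficients gives $\lambda>0$. Also $Q>0$ for $\xi\le0$. The zeros of $I''$ can thus be written as $x_1,x_2,x_3\pm i\omega$ with $0<x_1\le\min\{x_2,x_3\}$ and $\omega\ge0$. By continuity the same holds for $u=u_*$. For $x<x_1$,
\[
\frac1{(x_1-x)((x_3-x)^2+\omega^2)}=\int_0^\infty e^{(x-x_1)t}\int_0^te^{-(x_3-x_1)\tau}\,\frac{\sin\omega\tau}\omega\,d\tau\,dt,
\]
with the obvious meaning if $\omega=0$. The inner integral is non-negative, since its exponential factor does not increase. Multiplying by $1/(x_2-x)$, we see that $V=1/I''$ and all its derivatives are non-negative on $(-\infty,x_1)$.

We conclude by Bar-Lev's argument for variance functions, see \cite{LM}. On $(-\infty,I'(x_1))$, an interval containing zero, $K''=V(K')$. By induction, all derivatives of $K''$ are non-negative there. Since $K''(0)=1$, Bernstein's theorem shows that $K''$ is a moment generating function, and (B) applies. \qed

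\medskip\noindent{\it Proof of Proposition 1.} For $m$ in the interval of expectations of the family, let $z_i(m)^2/2$ be the Cram\'er rate function of $P_{\vartheta_i}$, where $z_i(m)$ has the sign of $m-B'(\vartheta_i)$. Both functions $z_i$ are real analytic and strictly increasing, and
\begin{equation}\label{two}
z_1^2-z_2^2=2(\vartheta_2-\vartheta_1)m+\text{const}.
\end{equation}
In the first case, Theorem 1 and analytic continuation give $m=Q_1(z_1)=Q_2(z_2)$ with polynomials satisfying $Q_i'(0)\ne0$. By \eqref{two}, $z_2^2$ is a polynomial in $z_1$. The odd part of $Q_2$ is not zero, so the equation $Q_2(z_2)=Q_1(z_1)$ expresses $z_2$ as a rational function of $z_1$. Having a polynomial square, this function is a polynomial. By symmetry $z_1$ is a polynomial in $z_2$, so the relation between them is affine. Now \eqref{two} gives $\deg Q_1\le2$, and by Theorem 2 the law $P_{\vartheta_1}$ is normal or Poisson-exponential. Both types are preserved by exponential tilting.

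In the second case, $z_1$ and $z_2$ are polynomials in $m$ by Theorem 5(i). By \eqref{two}, $(z_1-z_2)(z_1+z_2)$ has degree one. So $z_1$ is affine, and the family is normal. \qed

\end{document}
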